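# Optimistic Policy Iteration Under Multiplicative Noise: Divergence, and Global Convergence by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic policy iteration stops each policy evaluation early, so it can be run from a gain that does not stabilize the system. This paper asks whether it then converges. We consider mean-square stabilizable linear systems with multiplicative noise and positive definite quadratic costs, and start each evaluation from the previous value matrix. In general the answer is no: for every evaluation length there is a controllable four-state system on which some initialization diverges exponentially. The main result is that averaging along the evaluation removes this failure. If the inputs carry independent multiplicative actuator noise of any positive intensity, the averaged iteration converges to the optimal solution from every gain and every positive semidefinite value matrix, for every evaluation length. The discrete-time version, with damped evaluation sweeps, needs no condition on the noise. A Cayley change of variables extends that version to every stabilizable continuous-time system. If the multiplicative noise is nondegenerate, no averaging is needed. As an application, a regularized least-squares iteration learns near-optimal gains from short open-loop episodes with nondegenerate additive noise, without using an admissible policy.

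## I. Introduction

Optimal stationary control of linear systems with state- and control-dependent noise goes back to Wonham [2] and Kleinman [3]. Policy iteration solves this problem, but it must start from an admissible (mean-square stabilizing) gain, since the Lyapunov equation of any other gain does not describe its cost. When the system is unknown, such a gain is hard to supply.

Pang and Jiang [1] proposed a data-driven *optimistic* policy iteration, which replaces the Lyapunov equation by a linear differential equation integrated over a finite time. This step makes sense for every gain. Their analysis, however, treats it as a small perturbation of exact evaluation. It needs an admissible initial gain and a sufficiently long evaluation, restarted from zero each time. We keep the value matrix from one evaluation to the next, as is usual in modified policy iteration [4], and ask whether both requirements can be dropped. The results are as follows.

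1. The iterates either converge to the optimal solution or tend to infinity in norm (Theorem 1).
2. The second alternative occurs on a controllable, stabilizable system of the class studied in [1] (Theorem 5).
3. Under actuator noise, replacing the endpoint of each evaluation by its time average gives global convergence, whatever other multiplicative noises are present (Theorem 2). The example of Theorem 5 has actuator noise, so the averaging cannot be omitted.
4. With damped evaluation sweeps, global convergence holds for every stabilizable discrete-time system and, in Cayley coordinates, for every stabilizable continuous-time system (Corollary 1).
5. Under nondegenerate multiplicative noise the endpoint rule converges globally as well (Theorem 3). This yields a learning algorithm that needs resets but no admissible policy (Theorem 4).

Three lines of earlier work are relevant. First, optimistic policy iteration is well understood for discounted finite Markov decision processes [4], [5]. For undiscounted problems on continuous spaces, the standard theorem assumes that the Bellman operator does not increase the initial value [6]. In our setting that assumption makes the first greedy gain admissible. The deterministic regulator is studied in [7], with conditions on the initial data. The recent actor–critic analysis in [8] allows any positive definite critic, but keeps a stabilizing initial gain and a small actor step.

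Second, an admissible initial gain can be avoided by value iteration [9], or constructed by a spectral homotopy [10] or a finite-horizon bootstrap [11]. The existence of some method without such a gain is therefore known. Our question is whether truncated evaluation of arbitrary length is enough by itself.

Third, the closest work in technique is that of van der Wal [12] and of Murthy, Moharrami and Srikant [13] on finite average-cost and risk-sensitive problems. From them we take the monotonicity of the largest Bellman residual, in the ratio form of [13]. Theorem 3 is a matrix counterpart of the irreducible case treated in [13]. Damping is Schweitzer's aperiodicity transformation [14], and mixing evaluation lengths is the idea behind λ-policy iteration [15]. Theorem 2 assumes no irreducibility, so the gains and the condition numbers of the value matrices have no a priori bound, and the largest residual need not contract. Its proof rewrites the system at each step in the coordinates of the current value matrix, and classifies the invariant measures of the resulting dynamics on a compact set of systems. To our knowledge, this argument and the divergence example are new.

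Section II fixes the setting and Section III states the algorithms. Section IV analyzes their convergence, Section V gives the example, and Section VI concludes.

**Notations.** $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, with the semidefinite order and $\langle X,Y\rangle=\operatorname{tr}XY$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $\oplus$ for a direct sum, $[X;Y]$ for vertical stacking, and $X^\dagger$ for the pseudoinverse. The map $\operatorname{svec}$ is the isometric vectorization of symmetric matrices. A linear map between spaces of symmetric matrices is *positive* if it preserves positive semidefiniteness. A matrix $W\in\mathbb S^{n+m}$ has blocks $W_{xx},W_{ux},W_{uu}$, and $\mathcal H(W,K)=[I;-K]^TW[I;-K]$.

## II. Problem Formulation and Preliminaries

Consider

$$dx=(Ax+Bu)\,dt+\sum_{j=1}^q(D_jx+F_ju)\,dw_j+C\,dw_0, \tag{1}$$

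where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w_0,\dots,w_q$ are independent standard Brownian motions. The aim is to minimize the stationary mean of $x^TQx+u^TRu$, with $Q>0$ and $R>0$. The systems of [1] are those in which, for each $j$, one of $D_j,F_j$ vanishes.

**Definition 1.** A *model* consists of matrices $A,B$, a matrix $M>0$ in $\mathbb S^{n+m}$, and a positive map $\Gamma:\mathbb S^n\to\mathbb S^{n+m}$. It is represented by

$$G(P)=M+\begin{bmatrix}A^TP+PA&PB\\B^TP&0\end{bmatrix}+\Gamma(P).$$

It is a *discrete-time model* if $A=-\frac12I$ and $B=0$.

System (1) has $M=Q\oplus R$ and $\Gamma(X)=\sum_j[D_j\ F_j]^TX[D_j\ F_j]$. A system $x_{t+1}=A_tx_t+B_tu_t$ with i.i.d. square-integrable coefficients gives the discrete-time model with $\Gamma(X)=\mathbb E[A_t\ B_t]^TX[A_t\ B_t]$.

For a gain $K$, put $A_K=A-BK$, $Q_K=\mathcal H(M,K)$ and

$$\mathcal L_KX=A_K^TX+XA_K+\mathcal H(\Gamma(X),K).$$

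For $P\ge0$, put

$$\mathscr R(P)=G(P)_{uu},\qquad \mathscr K(P)=\mathscr R(P)^{-1}G(P)_{ux},\qquad \mathcal R(P)=\mathcal H(G(P),\mathscr K(P)).$$

Completing the square gives

$$\mathcal H(G(P),K)=\mathcal L_KP+Q_K=\mathcal R(P)+\mathcal N(P,K), \tag{2}$$

where $\mathcal N(P,K)=(K-\mathscr K(P))^T\mathscr R(P)(K-\mathscr K(P))\ge0$. A gain is *admissible* if $\mathcal L_K$ is Hurwitz. For both kinds of system above, this means mean-square stability.

**Fact 1** (see [16]). For $t\ge0$, the map $e^{t\mathcal L_K}$ is positive, and

$$e^{t\mathcal L_K}X=e^{tA_K^T}Xe^{tA_K}+\int_0^te^{(t-s)A_K^T}\mathcal H(\Gamma(e^{s\mathcal L_K}X),K)\,e^{(t-s)A_K}\,ds. \tag{3}$$

A gain $K$ is admissible if and only if $\mathcal L_KX<0$ for some $X>0$. In that case $-\mathcal L_K^{-1}$ and its adjoint are positive and preserve positive definiteness.

An admissible gain has the value matrix $P_K=-\mathcal L_K^{-1}Q_K$, and its stationary cost for (1) is $J(K)=\operatorname{tr}(C^TP_KC)$. Suppose that $P^*>0$ solves $\mathcal R(P^*)=0$. By (2) and Fact 1, $K^*=\mathscr K(P^*)$ is admissible and $P^*=P_{K^*}\le P_K$ for every admissible $K$. Hence $P^*$ is unique and $K^*$ is optimal.

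**Assumption 1.** The model is stabilizable: some gain $K_\circ$ is admissible.

The algorithms do not use $K_\circ$. For the analysis, let $X_\circ>0$ solve the adjoint equation $\mathcal L_{K_\circ}^*X_\circ=-I$, and put $J_\circ=\langle Q_{K_\circ},X_\circ\rangle$. Then

$$\langle\mathcal L_{K_\circ}P+tQ_{K_\circ},X_\circ\rangle=tJ_\circ-\operatorname{tr}P\qquad(P\in\mathbb S^n,\ t\in\mathbb R). \tag{4}$$

**Assumption 2** (actuator noise). There is $\sigma>0$ such that $\Gamma(X)\ge0\oplus\sigma B^TXB$ for all $X\ge0$.

This holds for (1) if one noise term has $D_j=0$ and $F_j=\sqrt\sigma B$. It also holds if each input channel $k$ has its own noise term, with $D_k=0$ and $F_k=\sigma_kBe_ke_k^T$, $\sigma_k\neq0$. The remaining terms are arbitrary. Every discrete-time model satisfies Assumption 2, since $B=0$.

## III. Optimistic Policy Iteration from an Arbitrary Gain

**Procedure 1.** Choose any $P_0\ge0$ and any gain $K_0$. For $i=0,1,\dots$:

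1) (Policy evaluation) Let $P(r)$ solve $\dot P=\mathcal H(G(P),K_i)$ with $P(0)=P_i$. Define $P_{i+1}$ by one of the following rules, fixed throughout.
   - *Endpoint rule*, with $h>0$: $P_{i+1}=P(h)$.
   - *Averaged rule*, with $h>0$: $P_{i+1}=\frac1h\int_0^hP(r)\,dr$.
   - *Damped rule*, for discrete-time models, with $\tau\in(0,1)$ and an integer $\ell\ge1$: starting from $P_i$, apply the sweep $P\mapsto P+\tau\mathcal H(G(P),K_i)$ a total of $\ell$ times. Here we put $h=\ell\tau$.

2) (Policy improvement) Set $K_{i+1}=\mathscr K(P_{i+1})$.

Associate with the three rules the entire functions

$$\phi(\lambda)=e^{h\lambda},\qquad \phi(\lambda)=\frac{e^{h\lambda}-1}{h\lambda},\qquad \phi(\lambda)=(1+\tau\lambda)^\ell,$$

and their divided differences $\phi_c(\lambda)=(\phi(c)-\phi(\lambda))/(c-\lambda)$. With $\mathcal L_i=\mathcal L_{K_i}$, each rule reads

$$P_{i+1}=\phi(\mathcal L_i)P_i+\phi_0(\mathcal L_i)Q_{K_i}. \tag{5}$$

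**Lemma 1.** Let $\mathcal L=\mathcal L_K$, $X\ge0$ and $c\in\mathbb R$, with $c\ge-1$ for the damped rule.

(i) The maps $\phi(\mathcal L)$ and $\phi_c(\mathcal L)$ are positive and preserve positive definiteness, and $\ker(\phi_c(\mathcal L)X)\subset\ker X$. If $c\ge0$, then $\phi_c(\mathcal L)-\phi_0(\mathcal L)$ is positive.

(ii) There is $p>0$, independent of $K$, such that $\phi_0(\mathcal L)Q_K\ge pI$.

(iii) For the averaged and damped rules, $\ker(\phi(\mathcal L)X)\subset\ker(\phi_c(\mathcal L)X)$.

The proof is in Appendix A. Property (iii) is the only one used below that separates the last two rules from the endpoint rule.

Procedure 1 uses the model only through $G$, which can be estimated by the regression of [1]. Put $\tilde x=\operatorname{svec}(xx^T)$ and $\tilde z=\operatorname{svec}(zz^T)$, where $z=[x;u;1]$.

**Algorithm 1.**

1) Run $N$ independent episodes of (1) on $[0,1]$, with $x(0)=0$ and with $u$ an independent standard Brownian motion. Record the states, inputs and running costs.

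2) Let $\psi_N,\zeta_N,\xi_N$ be the averages over the episodes of
$$\int_0^1\tilde z\tilde z^Tdt,\qquad\int_0^1\tilde z\,d\tilde x^T,\qquad\int_0^1\tilde z\,(x^TQx+u^TRu)\,dt.$$

3) Put $\epsilon_N=N^{-1/2}\ln N$. Let $\hat G_N(P)$ be the sum of $\epsilon_N\operatorname{tr}(P)I_{n+m}$ and the leading $(n+m)\times(n+m)$ block of $\operatorname{svec}^{-1}\big(\psi_N^\dagger(\zeta_N\operatorname{svec}P+\xi_N)\big)$.

4) Run Procedure 1 on $\hat G_N$, with the endpoint or the averaged rule.

## IV. Convergence Analysis

### A. Convergence or escape to infinity

For $i\ge1$, Lemma 1 gives $P_i\ge pI$. Define

$$c_i=\min\{c\ge0:\mathcal R(P_i)\le cP_i\},\qquad Z_i=c_iP_i-\mathcal R(P_i)\ge0.$$

By (2) and (5), $\mathcal H(G(P_{i+1}),K_i)=\phi(\mathcal L_i)\mathcal R(P_i)$. Using (2) again,

$$c_iP_{i+1}-\mathcal R(P_{i+1})\ge\phi(\mathcal L_i)Z_i+c_i\phi_0(\mathcal L_i)Q_{K_i}. \tag{6}$$

Since $(c_i-\mathcal L_i)P_i=Z_i+Q_{K_i}$, equation (5) and Lemma 1(i) also give

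$$\phi(c_i)P_i-P_{i+1}=\phi_{c_i}(\mathcal L_i)(Z_i+Q_{K_i})-\phi_0(\mathcal L_i)Q_{K_i}\ge\phi_{c_i}(\mathcal L_i)Z_i. \tag{7}$$

Consequently,

$$c_{i+1}\le\Big(1-\frac p{\|P_{i+1}\|}\Big)c_i,\qquad P_{i+1}\le e^{hc_i}P_i. \tag{8}$$

**Theorem 1.** For any model, any of the three rules and any initialization, one of the following holds.

(a) $\|P_i\|\to\infty$.

(b) The equation $\mathcal R(P)=0$ has a solution $P^*>0$, and $(P_i,K_i)\to(P^*,K^*)$ geometrically.

*Proof.* Suppose that $\|P_i\|\le\Lambda$ for infinitely many $i$. Then $c_i\to0$ by (8). Choose $i$ with $\|P_i\|\le\Lambda$ and $hc_i\le(p/2\Lambda)\ln2$. If $\|P_j\|\le2\Lambda$ for $i\le j\le k$, then $c_j\le(1-p/2\Lambda)^{j-i}c_i$ on this range. It follows that

$$\|P_{k+1}\|\le\Lambda\exp\Big(h\sum_{j=i}^kc_j\Big)\le2\Lambda.$$

By induction, $P_j$ is bounded and $\sum_jc_j<\infty$.

The sequence $\exp(-h\sum_{k<j}c_k)P_j$ is nonincreasing, so $P_j\to P_\infty\ge pI$. The gains then converge to $K_\infty=\mathscr K(P_\infty)$, and $Z_j\to Z_\infty=-\mathcal R(P_\infty)\ge0$. Passing to the limit in (7) gives $\phi_0(\mathcal L_{K_\infty})Z_\infty=0$. Hence $Z_\infty=0$ by Lemma 1(i), and $P_\infty=P^*$.

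The iteration map is $P\mapsto P+\phi_0(\mathcal L_{\mathscr K(P)})\mathcal R(P)$. Its derivative at $P^*$ is $\phi(\mathcal L_{K^*})$, whose spectral radius is less than one because $K^*$ is admissible. This gives the rate. ∎

Starting from $(P_{K_\circ},K_\circ)$ gives $c_1=0$, and hence a nonincreasing sequence. In particular, $P^*$ exists under Assumption 1.

### B. Global convergence

**Theorem 2.** Let Assumptions 1 and 2 hold. Use the averaged rule with any $h>0$ or, for a discrete-time model, the damped rule with any $\ell\ge1$ and $\tau\in(0,1)$. Then, for every $P_0\ge0$ and every $K_0$, Procedure 1 converges geometrically to $(P^*,K^*)$. In particular, $K_i$ is admissible for all large $i$.

We prepare the proof with two changes of viewpoint.

*Absorbing the cost.* Call a model with $M=0$ *homogeneous*. Add one state $x_0$ to the given model, and put $\bar A=A\oplus(-\frac12)$ and $\bar B=[B;0]$. For $\bar X\in\mathbb S^{n+1}$ with diagonal blocks $X$ and $t$, let $\bar\Gamma(\bar X)$ be the quadratic form

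$$[x;u]^T(\Gamma(X)+tM)[x;u]+tx_0^2.$$

This defines a homogeneous model, which is discrete-time if the given one is. For the gain $[K,0]$,

$$\bar{\mathcal L}_K(X\oplus t)=(\mathcal L_KX+tQ_K)\oplus0.$$

Procedure 1 therefore produces the matrices $\bar P_i=P_i\oplus1$ and the gains $[K_i,0]$.

*Moving coordinates.* Let $T,V$ be invertible, and write the substitution $x=Tx'$, $u=-KTx'+Vu'$ as $[x;u]=L[x';u']$. It turns a homogeneous model $G$ into

$$G'(X)=L^TG(T^{-T}XT^{-1})L.$$

Such substitutions commute with Procedure 1 and preserve the discrete-time class.

Let $\Omega$ be the set of homogeneous models $\omega=(A,B,\Gamma)$, with $n+1$ states and $m$ inputs, that satisfy

$$G(I)=Y\oplus I_m\quad\text{for some }Y=Y(\omega).$$

For the damped rule, include only discrete-time models. Then $\Omega$ is a closed subset of a finite-dimensional space. In these models $\mathscr R(P)\ge\lambda_{\min}(P)I$, so Procedure 1 is well defined from $(I,0)$.

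Given $\omega\in\Omega$, take one step from $(I,0)$ to obtain $(P_+,K_+)$. Let $f(\omega)\in\Omega$ be the model produced by the substitution with

$$T=P_+^{-1/2},\qquad K=K_+,\qquad V=\mathscr R(P_+)^{-1/2}.$$

The map $f$ is continuous. Normalize the augmented model at step $1$ in the same way to obtain $\omega_1$, and put $\omega_{i+1}=f(\omega_i)$. Thus $\omega_i$ is the augmented model in coordinates where $\bar P_i=I$, the current gain is $0$, and $\mathscr R(\bar P_i)=I$.

**Lemma 2.** Under Assumption 2, the sequence $\omega_i$ is bounded.

**Lemma 3.** Use the averaged or the damped rule. Let $\mu$ be an ergodic $f$-invariant probability measure on a compact forward-invariant subset of $\Omega$. For $\mu$-almost every $\omega$, each eigenvalue $y$ of $Y(\omega)$ and its spectral projector $E$ satisfy

$$G(E)[I;0]=[yE;0]. \tag{9}$$

The proofs are in Appendices B and C. Lemma 3 says that, in a recurrent regime, the value matrix splits into eigenvectors of $\mathcal L_0$, and the current gain is greedy for each of them. The gain therefore remains greedy throughout the evaluation.

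*Proof of Theorem 2.* Put $\delta=\min\{1,1/\|X_\circ\|\}$. On $\Omega$ define

$$S(\omega)=\phi_{-\delta}(\mathcal L_0)I>0,\qquad d(\omega)=\|\mathcal N(S(\omega),0)\|,$$

where $\mathcal L_0$ is the operator of the zero gain in the model $\omega$. The function $d$ is continuous. If (9) holds for all eigenvalues, then $S=\sum_y\phi_{-\delta}(y)E_y$. Hence $G(S)_{ux}=0$ and $d(\omega)=0$.

By Lemma 2, the closure of $\{\omega_i\}$ is compact, and it is forward invariant. By Lemma 3 and ergodic decomposition, $d$ has integral zero against every invariant probability measure on this set. Every weak limit of the empirical measures of $\omega_i$ is invariant [17]. Therefore

$$\frac1k\sum_{i=1}^kd(\omega_i)\longrightarrow0. \tag{10}$$

Return to the original coordinates. Write $\phi_{-\delta}(\bar{\mathcal L}_{K_i})\bar P_i=S_i\oplus t$, where $S_i>0$ and $t=\phi_{-\delta}(0)$. The definition of the divided difference gives

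$$P_{i+1}-\phi(-\delta)P_i=\mathcal L_iS_i+tQ_{K_i}+\delta S_i.$$

By (2) for the augmented model and the definition of $d$,

$$\mathcal L_iS_i+tQ_{K_i}\le\mathcal L_{K_\circ}S_i+tQ_{K_\circ}+d(\omega_i)P_i.$$

Pair these relations with $X_\circ$. Using (4) and $\delta\langle S_i,X_\circ\rangle\le\operatorname{tr}S_i$, we obtain

$$\langle P_{i+1},X_\circ\rangle\le\big(\phi(-\delta)+d(\omega_i)\big)\langle P_i,X_\circ\rangle+tJ_\circ.$$

If $\|P_i\|\to\infty$, it follows that

$$\ln\langle P_{i+1},X_\circ\rangle-\ln\langle P_i,X_\circ\rangle\le\phi(-\delta)-1+d(\omega_i)+o(1).$$

Since $\phi(-\delta)<1$, summation and (10) give $\langle P_i,X_\circ\rangle\to0$, a contradiction. Theorem 1 completes the proof. ∎

Assumption 2 can always be arranged by a change of variables. For $\gamma>0$ not an eigenvalue of $A$, define $L_\gamma[v;u]=[x;u]$ by

$$x=(\gamma I-A)^{-1}\big(\sqrt{2\gamma}\,v+Bu\big),$$

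and put $G_\gamma(P)=L_\gamma^TG(P)L_\gamma$. This is the Cayley transformation, which is applied to stochastic Riccati equations in [18]. It requires knowledge of $A$ and $B$.

**Corollary 1.** Assume only Assumption 1. Use the damped rule with any $\ell$ and $\tau$, from any $P_0\ge0$ and any $K_0$.

(i) For a discrete-time model, $(P_i,K_i)\to(P^*,K^*)$.

(ii) For an arbitrary model, $G_\gamma$ is a discrete-time model. The iterates for $G_\gamma$ satisfy $P_i\to P^*$ and $\mathscr K(P_i)\to K^*$, where $P^*$, $K^*$ and $\mathscr K$ belong to the original model.

*Proof.* Part (i) is a case of Theorem 2. For (ii), put $v^+=(\gamma x+Ax+Bu)/\sqrt{2\gamma}$. Since $v=(\gamma x-Ax-Bu)/\sqrt{2\gamma}$,

$$2x^TP(Ax+Bu)=(v^+)^TPv^+-v^TPv.$$

Thus $G_\gamma$ is a discrete-time model. For $P\ge0$, the equation $\mathcal R(P)=0$ is equivalent to $\operatorname{rank}G(P)=m$, and congruence preserves rank. So $P^*$ also solves the Riccati equation of $G_\gamma$, and this model is stabilizable. Now apply (i). ∎

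**Theorem 3.** Let Assumption 1 hold. Suppose that the noise is nondegenerate: for some $\sigma>0$,

$$\Gamma(X)\ge\sigma\operatorname{tr}(X)I_{n+m}\qquad\text{for all }X\ge0.$$

Then Procedure 1 with the endpoint or the averaged rule converges geometrically to $(P^*,K^*)$, for every $h>0$, $P_0\ge0$ and $K_0$.

*Proof.* Since $\mathscr R(P_i)\ge\sigma\operatorname{tr}(P_i)I$ and $P_i\ge pI$ for $i\ge1$, the gains are bounded. Below, $\kappa$ denotes positive constants independent of $i$.

For $X\ge0$ and $t\le h$, the first term of (3) gives $\operatorname{tr}(e^{t\mathcal L_i}X)\ge\kappa\operatorname{tr}X$. The second term then gives $e^{t\mathcal L_i}X\ge\kappa t\operatorname{tr}(X)I$. Hence $\phi(\mathcal L_i)Z_i\ge\kappa\operatorname{tr}(Z_i)I$.

By (2) and (4), $\langle Z_i,X_\circ\rangle\ge\operatorname{tr}P_i-J_\circ$. If $\|P_i\|\to\infty$, these bounds and (8) give $\phi(\mathcal L_i)Z_i\ge\kappa P_{i+1}$ for large $i$. By (6), $c_{i+1}\le\max\{c_i-\kappa,0\}$. Thus $c_i$ is eventually zero and $P_i$ is eventually nonincreasing, a contradiction. Apply Theorem 1. ∎

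The condition of Theorem 3 holds, for example, when all entries of $[A\ B]$ are perturbed by white noise with a positive definite joint covariance.

### C. Convergence of the learning algorithm

**Theorem 4.** Let system (1) be stabilizable, with $CC^T>0$. Almost surely there is $N_0$ such that the following holds for all $N\ge N_0$. For every $h>0$, $P_0\ge0$ and $K_0$, the gains of Algorithm 1 converge to a limit $\hat K_N$ that does not depend on these choices. This limit is admissible for (1), and

$$J(\hat K_N)-J(K^*)=O\big((\ln N)^2/N\big)\qquad\text{almost surely}.$$

The proof is in Appendix D.

**Remark 1.** Theorem 4 requires neither Assumption 2 nor the stationary moment and excitation assumptions of [1]. In exchange, it requires resets, whereas [1] uses a single trajectory generated by an admissible policy.

## V. An Example of Divergence

Take $n=m=4$ and $B=Q=R=I_4$. For a small $\varepsilon>0$, let

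$$A=\tfrac\varepsilon4I_4+(A_0\oplus0_{2\times2}),\qquad A_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Let $\Gamma=\Pi\oplus\Sigma$, where

$$\Pi(X)=40X_{11}e_3e_3^T,\qquad \Sigma(X)=(X_{11}+X_{22})I_4+\operatorname{diag}\Big(\frac{X_{44}}\varepsilon,\frac{X_{44}}\varepsilon,\varepsilon X_{33},\frac{X_{44}}\varepsilon\Big).$$

Each term $\theta X_{jj}e_ke_k^T$ comes from an independent noise with matrix $\sqrt\theta e_je_k^T$, so the system is of the form considered in [1]. It is controllable. It satisfies Assumption 2, because $\Sigma(X)\ge\varepsilon X/4$ for $X\geq0$ and $\varepsilon\le1$. For $K_\circ=\operatorname{diag}(\varepsilon,\varepsilon,1,\varepsilon)$,

$$\mathcal L_{K_\circ}\operatorname{diag}(1,1,30,1)=\operatorname{diag}\big(2\varepsilon^2-\tfrac\varepsilon2,\ 2\varepsilon^2-\tfrac\varepsilon2,\ 45\varepsilon-18,\ 2\varepsilon^2-\tfrac\varepsilon2\big).$$

Thus Assumption 1 holds for $\varepsilon<1/4$.

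**Theorem 5.** For all sufficiently small $\varepsilon>0$, run the endpoint rule with $h=\pi$ from

$$P_0=\varepsilon^{-2}\left(\begin{bmatrix}0&0\\0&1\end{bmatrix}\oplus\begin{bmatrix}2&1\\1&1\end{bmatrix}\right),\qquad K_0=\mathscr K(P_0).$$

Then $\|P_i\|$ and $\|K_i\|$ grow exponentially, and $K_i$ is inadmissible for all large $i$.

Multiplying $G$ by $\pi/h$ gives such an example for any prescribed $h$. On the same system, the averaged rule converges from every initialization by Theorem 2.

The divergence arises as follows. The value matrix of the first two states rotates. Through the noise, it acts on the third state as a periodic weight that nearly vanishes at every update time. Each update then overcorrects the $(3,4)$ entry, which forces the $(4,4)$ entry to grow. The inputs that could stop the rotation inject noise into the fourth state, so policy improvement switches them off.

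*Proof.* Join the evaluations into one path $P(s)$, with $P_i=P(i\pi)$. The path remains block diagonal. Write

$$P(s)=\varepsilon^{-2}e^{\varepsilon s/2}\left(U\oplus\begin{bmatrix}a&b\\b&v\end{bmatrix}\right),$$

and put

$$\delta=\varepsilon^2e^{-\varepsilon s/2},\qquad \rho=\delta+\operatorname{tr}U+v/\varepsilon,\qquad\chi=\delta+\operatorname{tr}U+\varepsilon a.$$

A subscript $i$ denotes the value at $s=i\pi$. The gain is

$$K_i=\frac{U_i}{\rho_i}\oplus\begin{bmatrix}a_i/\chi_i&b_i/\chi_i\\b_i/\rho_i&v_i/\rho_i\end{bmatrix}.$$

On $[i\pi,(i+1)\pi]$, let $\alpha=b/b_i$ and $\beta=v/v_i$. The evaluation equation becomes

$$\begin{aligned}
\dot U&=A_0^TU+UA_0+\delta I+\frac1{\rho_i}\Big(\frac\rho{\rho_i}U_i^2-U_iU-UU_i\Big),\\
\dot a&=\delta+40U_{11}-\frac{2a_ia}{\chi_i}+\frac{\chi a_i^2}{\chi_i^2}+\frac{b_i^2}{\rho_i}\Big(\frac\rho{\rho_i}-2\alpha\Big),\\
\dot\alpha&=-\frac{a_i\alpha+a}{\chi_i}+\frac{\chi a_i}{\chi_i^2}+\frac{v_i}{\rho_i}\Big(\frac\rho{\rho_i}-\alpha-\beta\Big),\\
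\dot\beta&=\frac\delta{v_i}+\frac{b_i^2}{v_i}\Big(\frac\chi{\chi_i^2}-\frac{2\alpha}{\chi_i}\Big)+\frac{v_i}{\rho_i}\Big(\frac\rho{\rho_i}-2\beta\Big).
\end{aligned}$$

Suppose that $\|U_i-U_0\|\le1/4$, $|a_i-2|\le1$ and $|b_i|\ge1$. Since $P_i\ge0$, we have $v_i\ge b_i^2/3$. Therefore

$$\chi_i\ge\tfrac12,\qquad \frac{v_i}{\rho_i}\le\varepsilon,\qquad\frac{b_i^2}{\rho_i}\le3\varepsilon.$$

In particular, $\rho/\rho_i$ is affine in $(U,\beta)$ with bounded coefficients. The four equations thus form an affine system whose coefficients and initial values are bounded by absolute constants. Its solution on the interval is bounded in the same way. All $O(\cdot)$ constants below are absolute.

Since $e^{\pi A_0}=-I$, the first equation gives

$$U_{i+1}=U_i+O(\delta_i+\varepsilon b_i^{-2}). \tag{11}$$

With $\eta_i=\varepsilon+\|U_i-U_0\|$, it also gives $U_{11}=\sin^2s+O(\eta_i)$ and $\chi=1+O(\eta_i)$. Put $w=a-a_i\alpha$, so that $w(i\pi)=0$. Then

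$$\dot a=40\sin^2s-2a_ia+a_i^2+O(\eta_i),\qquad \dot w=40\sin^2s-a_iw+O(\eta_i).$$

We integrate these equations using

$$\int_0^\pi e^{-\lambda(\pi-s)}\sin^2s\,ds=\frac{2(1-e^{-\lambda\pi})}{\lambda(\lambda^2+4)}.$$

The result is

$$a_{i+1}=\Phi(a_i)+O(\eta_i),\qquad \frac{b_{i+1}}{b_i}=\Psi(a_i)+O(\eta_i), \tag{12}$$

where

$$\Phi(a)=a+(1-e^{-2\pi a})\Big(\frac{10}{a(a^2+1)}-\frac a2\Big),\qquad \Psi(a)=\frac{\Phi(a)}a-\frac{80(1-e^{-\pi a})}{a^2(a^2+4)}.$$

Direct substitution gives

$$\Phi(2)=2,\qquad\Phi'(2)=1-\tfrac95(1-e^{-4\pi}),\qquad\Psi(2)=1-\tfrac52(1-e^{-2\pi})<-1.49.$$

Choose $\theta\in(0,1)$ such that $|\Phi'|\le0.9$ and $|\Psi|\ge1.45$ on $[2-\theta,2+\theta]$.

We prove by induction that $|a_i-2|\le\theta$, $|b_i|\ge1.4^i$ and $\|U_i-U_0\|\le1/4$. These statements hold at $i=0$. If they hold up to $i$, summing (11) gives, for every $k\le i+1$,

$$\eta_k\le\varepsilon+O\Big(\sum_{j\ge0}\big(\varepsilon^2e^{-\varepsilon\pi j/2}+\varepsilon\,1.4^{-2j}\big)\Big)=O(\varepsilon).$$

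For small $\varepsilon$, this bound and (12) give the three statements at $i+1$.

The $(3,4)$ entries of $P_i$ and $K_i$ therefore grow exponentially. Finally, the first diagonal block of $A-K_i$ has trace $\varepsilon/2-\operatorname{tr}U_i/\rho_i$, which is positive for large $i$. By (3), $K_i$ is then inadmissible. ∎

## VI. Conclusion

Under multiplicative noise, warm-started optimistic policy iteration can diverge on a stabilizable system. Averaging the evaluation gives global convergence under actuator noise. Damping does so for all stabilizable discrete-time systems and, in Cayley coordinates, for all stabilizable continuous-time systems. Neither an admissible initial gain nor a restriction on the evaluation length is needed.

Two questions remain open. The proof of Theorem 2 gives no explicit bound on the transient. We also do not know whether the averaged rule converges in the original continuous-time coordinates when Assumption 2 fails.

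## Appendix A: Proof of Lemma 1

For the endpoint and averaged rules, $\phi(\mathcal L)=\int e^{r\mathcal L}\nu(dr)$, where $\nu$ is the point mass at $h$ or the uniform law on $[0,h]$. Moreover,

$$\phi_c(\mathcal L)=\int\!\!\int_0^re^{c(r-t)}e^{t\mathcal L}\,dt\,\nu(dr).$$

By Fact 1, both maps are positive and preserve positive definiteness, and the second increases with $c$. The weight of $e^{t\mathcal L}$ in the second is positive for $t\in[0,h)$. By continuity,

$$\ker(\phi_c(\mathcal L)X)=\bigcap_{0\le t\le h}\ker(e^{t\mathcal L}X).$$

For the averaged rule, $\phi(\mathcal L)X$ has the same kernel. This proves (i) and (iii) for these rules.

For (ii), choose $a>0$ so small that $G(sI)\ge aI_{n+m}$ for $0\le s\le ah$. Then $\mathcal H(G(arI),K)\ge aI$ for all $K$ and $r\le h$. By positivity of the semigroup, the evaluation started from zero satisfies $P(r)\ge arI$. Thus $p=ah/2$ works.

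For the damped rule, $\mathcal T=\mathcal L+\mathrm{Id}$ is positive. We have

$$\phi(\mathcal L)=(1-\tau+\tau\mathcal T)^\ell,\qquad\phi_c(\mathcal L)=\tau\sum_{k<\ell}(1+\tau c)^{\ell-1-k}(1-\tau+\tau\mathcal T)^k.$$

These are combinations, with strictly positive coefficients, of $\mathcal T^0,\dots,\mathcal T^\ell$ and of $\mathcal T^0,\dots,\mathcal T^{\ell-1}$, respectively. This gives (i) and (iii), and (ii) holds with $p=\tau\lambda_{\min}(M)$. ∎

Parts (i) and (iii) do not involve $M$, so they also apply to homogeneous models.

## Appendix B: Proof of Lemma 2

Write $\omega_i=(A',B',\Gamma')$. Let $T$ be the corresponding state transformation, so that $T^T\bar P_iT=I$. Then $A'=a-b$, where

$$a=T^{-1}\bar AT,\qquad b=T^{-1}\bar B[K_i,0]T.$$

Put $W=\Gamma'(I)_{xx}$. Assumption 2 and the bound $c_i\le c_1$ give

$$W\ge\sigma b^Tb,\qquad a+a^T-b-b^T+W\le c_1I. \tag{13}$$

Taking traces,

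$$\sigma\|b\|_F^2\le\operatorname{tr}W\le(n+1)c_1-2\operatorname{tr}\bar A+2\operatorname{tr}b.$$

Thus $b$ and $W$ are bounded independently of $i$.

By (13), $a+a^T$ is bounded above. Its trace is the constant $2\operatorname{tr}\bar A$, so it is bounded. Since $a$ is similar to $\bar A$,

$$2\|a\|_F^2=\|a+a^T\|_F^2-2\operatorname{tr}(\bar A^2).$$

Hence $a$ and $A'$ are bounded.

Assumption 2 also gives $\sigma B'^TB'\le\Gamma'(I)_{uu}=I$. Finally, $\Gamma'(I)\ge0$ has the bounded diagonal blocks $W$ and $I$. A positive map satisfies $\|\Gamma'(X)\|\le\|X\|\|\Gamma'(I)\|$ for symmetric $X$, so $\Gamma'$ is bounded. ∎

## Appendix C: Proof of Lemma 3

We use two consequences of the Poincaré recurrence theorem [17], for a measurable real function $g$.

- **(R1)** If $g\circ f\le g$ almost everywhere, then $g\circ f=g$ almost everywhere. By ergodicity, $g$ is then almost everywhere constant.
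- **(R2)** For almost every $\omega$ with $g(\omega)>0$, the sequence $g(f^i\omega)$ does not tend to zero.

All statements below hold almost everywhere. We take the distinct eigenvalues of $Y$ in decreasing order. The induction hypothesis, empty for $j=0$, is that the $j$ largest eigenvalues $y_l$ and their projectors $E_l$ are constant in $\omega$, satisfy (9), and obey $K_+E_l=0$.

Put $\Theta=I-\sum_{l\le j}E_l$, and assume that $\Theta\ne0$. Let $c=c(\omega)$ be the largest eigenvalue of $Y$ on $\operatorname{ran}\Theta$, and let $E=E(\omega)$ be its projector. In a discrete-time model $Y\ge-I$, so Lemma 1 applies to $c$ for both rules.

*Step 1: $c$ and $E$ are constant.* Write $\mathcal L=\mathcal L_0$. Since $\mathcal LI=Y$ and $\mathcal LE_l=y_lE_l$,

$$Z:=(c-\mathcal L)\Theta=(cI-Y)\Theta\ge0.$$

Moreover,

$$P_+=\sum_l\phi(y_l)E_l+\phi(\mathcal L)\Theta,\qquad \phi(\mathcal L)\Theta+\phi_c(\mathcal L)Z=\phi(c)\Theta. \tag{14}$$

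Both terms on the left of the second identity are positive semidefinite, so both vanish on $\ker\Theta$. Thus $T=P_+^{-1/2}$ commutes with $\Theta$.

Put $W=K_+^T\mathscr R(P_+)K_+$. By (2), $Y(f\omega)=T(\phi(\mathcal L)Y-W)T$. Therefore

$$\Theta\big(cI-Y(f\omega)\big)\Theta=T\Theta\big(\phi(\mathcal L)Z+W\big)\Theta T\ge0. \tag{15}$$

It follows that $c(f\omega)\le c(\omega)$, so $c$ is constant by (R1).

Let $x'\in\operatorname{ran}E(f\omega)$ and $x=Tx'$. By (15), $(\phi(\mathcal L)Z)x=0$ and $K_+x=0$. Lemma 1(iii) and (i) give $(\phi_c(\mathcal L)Z)x=0$ and $Zx=0$. Hence $x\in\operatorname{ran}E(\omega)$, and (14) gives $P_+x=\phi(c)x$. So $x'$ is a scalar multiple of $x$, and

$$\operatorname{ran}E(f\omega)\subset\operatorname{ran}E(\omega).$$

By (R1) applied to the rank, these spaces are equal. By ergodicity, $E$ is constant. We have also shown that $K_+E=0$ and $P_+E=\phi(c)E$.

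It remains to prove (9) for $E$. Put $\Theta'=\Theta-E$. If $\Theta'=0$, subtract the identities (9) for the $E_l$ from $G(I)[I;0]=[Y;0]$. We may therefore assume that $\Theta'\ne0$.

*Step 2: the remaining part becomes negligible.* The matrix $Z$ is positive definite on $\operatorname{ran}\Theta'$. By Lemma 1(i) and (14), there is a measurable $g>0$ such that

$$\Theta'P_+\Theta'\le\phi(c)(1-g(\omega))\Theta'.$$

Fix $\omega$. For the rest of this proof, let $(P_i,K_i)$ denote the iterates of the model $\omega$ from $(I,0)$, in its own coordinates. Let $T_i$ be the state transformation leading to $f^i\omega$.

By Step 1 and the induction hypothesis, $T_i$ preserves $\operatorname{ran}\Theta'$. It acts as the scalar $\phi(y_l)^{-i/2}$ on $\operatorname{ran}E_l$, and as $\phi(c)^{-i/2}$ on $\operatorname{ran}E$. Also, $K_i$ vanishes on $\ker\Theta'$. Hence

$$P_i=\sum_l\phi(y_l)^iE_l+\phi(c)^i(E+D_i),$$

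where $D_i\ge0$, $\ker D_i=\ker\Theta'$ and $D_{i+1}\le(1-g(f^i\omega))D_i$. By (R2),

$$D_i\to0. \tag{16}$$

Define the linear map $H(X)=G(X)-(cX\oplus0)$. Identity (9) at $f^i\omega$ reads $G(E_l)[I;-K_i]=[y_lE_l;0]$. Greediness gives $G(P_i)[I;-K_i]=[\mathcal R(P_i);0]$. Subtracting the contributions of the $E_l$, we obtain

$$H(E+D_i)[I;-K_i]=[-\tilde Z_i;0],\qquad 0\le\tilde Z_i\le\kappa D_i, \tag{17}$$

where $\tilde Z_i=\phi(c)^{-i}T_i^{-T}Z(f^i\omega)T_i^{-1}$. The upper bound follows from compactness. Here and below, $\kappa$ denotes constants that may depend on $\omega$ but not on $i$.

Apply (17) to $x\in\ker\Theta'$ and let $i\to\infty$. By (16),

$$H(E)[x;0]=0\qquad\text{for }x\in\ker\Theta'. \tag{18}$$

In particular, the quadratic form $H(E)$ takes the same value at $[x;u]$ and at $[(I-E)x;u]$. At the latter vector its drift terms vanish, and it equals the form $\Gamma(E)$. Thus

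$$H(E)\ge0. \tag{19}$$

*Step 3: the two parts decouple.* Let $x\in\operatorname{ran}\Theta'$ and $z=[x;-K_ix]$. The models $f^i\omega$ are bounded, so

$$A_{K_i}^TP_iA_{K_i}+\mathcal H(\Gamma(P_i),K_i)\le\kappa P_i.$$

Since $\phi(c)^iD_i\le P_i$ and $x^TP_ix=\phi(c)^ix^TD_ix$, this gives

$$(A_{K_i}x)^TD_iA_{K_i}x+z^T\Gamma(D_i)z\le\kappa\,x^TD_ix. \tag{20}$$

By (17),

$$-H(E)z=\begin{bmatrix}(A^T-cI)D_ix+D_iA_{K_i}x+\tilde Z_ix\\B^TD_ix\end{bmatrix}+\Gamma(D_i)z.$$

Apply the inequality $\|Xv\|^2\le\|X\|\,v^TXv$, valid for $X\ge0$, to each term. With (17) and (20), we get $\|H(E)z\|^2\le\kappa\|D_i\|\,x^TD_ix$. The matrix $H(E)$ is positive semidefinite and does not depend on $i$. Therefore

$$z^TH(E)z\le\|H(E)^\dagger\|\,\|H(E)z\|^2\le\kappa\|D_i\|\,x^TD_ix. \tag{21}$$

Define $g'(\omega)=\|\Theta'H(E)_{xx}\Theta'\|$. Expressed in the coordinates of $\omega$, the value $g'(f^i\omega)$ is the maximum of $z^TH(E)z/x^TD_ix$ over nonzero $x\in\operatorname{ran}\Theta'$. By (16) and (21), $g'(f^i\omega)\to0$. Hence $g'=0$ by (R2).

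Together with (19), this gives $H(E)[x;0]=0$ for $x\in\operatorname{ran}\Theta'$. With (18), we conclude that $H(E)[I;0]=0$, which is (9) for $E$. The induction ends after at most $n+1$ steps. ∎

## Appendix D: Proof of Theorem 4

All moments of $(x,u)$ are finite on $[0,1]$. Put $\theta(P)=G(P)\oplus\operatorname{tr}(C^TPC)$. As in [1], Itô's formula gives

$$\zeta_N\operatorname{svec}P+\xi_N=\psi_N\operatorname{svec}\theta(P)+\eta_N(P),$$

where $\eta_N$ is an average of $N$ i.i.d., centered, square-integrable linear maps of $P$.

The matrix $\mathbb E\psi_1$ is nonsingular. Otherwise, a nonzero polynomial $\varphi(x,u)$ of degree at most two would vanish along almost every path. The diffusion matrix of $(x,u)$ is at least $CC^T\oplus I>0$, so taking quadratic variations shows that $\nabla\varphi$ vanishes along the path. The same argument, applied to the components of $\nabla\varphi$, shows that the Hessian is zero. Hence $\varphi\equiv0$, a contradiction.

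By the strong law and the law of the iterated logarithm, $\psi_N^{-1}\eta_N=o(\epsilon_N)$ almost surely. For large $N$ we therefore have $\hat G_N=G+\mathcal E_N$, where $\mathcal E_N$ is linear and

$$\tfrac12\epsilon_N\operatorname{tr}(X)I\le\mathcal E_N(X)\le\tfrac32\epsilon_N\operatorname{tr}(X)I\qquad(X\ge0).$$

Thus $\hat G_N$ is a model with nondegenerate noise. For large $N$, the gain $K^*$ is admissible for it, with value matrix $P^*+O(\epsilon_N)$. Neither property involves $h$, $P_0$ or $K_0$. By Theorem 3, the iterates converge to the optimal pair $(\hat P_N,\hat K_N)$ of this model, and $\hat P_N\le P^*+O(\epsilon_N)I$.

Since $\mathcal E_N$ is positive, $\mathcal H(G(\hat P_N),\hat K_N)\le0$. By Fact 1, $\hat K_N$ is admissible for (1), and $P^*\le P_{\hat K_N}\le\hat P_N$. Hence $\hat P_N-P^*$ and $\hat K_N-K^*$ are both $O(\epsilon_N)$. Finally, (2) gives

$$P_{\hat K_N}-P^*=-\mathcal L_{\hat K_N}^{-1}\mathcal N(P^*,\hat K_N)=O(\epsilon_N^2).\qquad∎$$
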